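\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Av}{\mathrm{Av}\,}

\begin{document}
\title{Exponential accuracy and divergence of the expansion for the overlap function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the Sherrington--Kirkpatrick model with no external field and $\beta<1$, we bound the remainder in the $1/N$ expansion of the overlap moments at all orders simultaneously. When $x=N(1-\beta^2)^3$ exceeds a large multiple of $\log N$, the remainder of order $k$ is at most $L^kk!\,x^{-k}$, so a suitable truncation has an error exponentially small in $x$. The couplings may have any symmetric subgaussian law. For Gaussian couplings and every overlap monomial that does not vanish by symmetry, the factor $k!$ is optimal and the series diverges, for all $\beta\in(0,1)$ outside a set of Hausdorff dimension zero.
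\end{abstract}

\section{Introduction}
\subsection{SK model}

The Sherrington--Kirkpatrick (SK) model on $\Sigma_N=\{-1,1\}^N$ is given by
\[
H_N(\sigma)=\sum_{i<j}J_{ij}\sigma_i\sigma_j,\qquad J_{ij}=\frac{g_{ij}}{\sqrt N},\qquad
Z_N(\beta)=\sum_{\sigma\in\Sigma_N}e^{\beta H_N(\sigma)}.
\]
Throughout, the $g_{ij}$ are independent copies of a symmetric random variable $g$ whose moments $\mu_h=\E g^{2h}$ satisfy, for some $\kappa\ge1$,
\begin{equation}\label{E:sub}
\mu_1=1,\qquad \mu_h\le(\kappa h)^h\quad(h\ge1).
\end{equation}
The standard Gaussian law and the uniform law on $\{-1,1\}$ satisfy this with $\kappa=1$.

We write $\langle\cdot\rangle_\beta$ for the average over independent replicas $\sigma^1,\sigma^2,\dots$ with law $e^{\beta H_N}/Z_N(\beta)$, and $\nu(f)=\E\langle f\rangle_\beta$. The overlap of two replicas is
\[
R_{l,l'}=\frac1N\sum_{i\le N}\sigma_i^l\sigma_i^{l'}.
\]

\subsection{Previous Results}

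Talagrand \cite{Ta} computed $\nu(R_{1,2}^2)$ to first order and asked for its full expansion. The following answer is known.

\begin{theorem}[\cite{BMRT,Be}]\label{T:old}
Let $g$ be Gaussian. There are functions $c_j$ such that, for fixed $\beta<1$ and fixed $k$,
\[
\nu(R_{1,2}^2)=\sum_{1\le j<k}\frac{c_j(\beta^2)}{N^j}+O(N^{-k}),\qquad
c_1(s)=\frac1{1-s},\quad c_2(s)=-\frac{s(1+s)}{(1-s)^4}.
\]
\end{theorem}

Bardina, M\'arquez-Carreras, Rovira and Tindel \cite{BMRT} proved the existence of this expansion, also for other products of overlaps. Bezerra \cite{Be} gave a recursion for the coefficients. Neither work controls the dependence of the error on $k$ or on $\beta$. They therefore give no estimate with $k$ growing with $N$, and they leave open whether the series converges.

Near $\beta=1$, the overlap was studied in \cite[Chapter 11]{Ta2} and \cite{DK}. Du and Huang \cite{DH1,DH2} recently determined its scale and its limit law at $\beta=1$. These results concern the leading order. In the physics literature, the most singular terms of the expansion were computed at low orders in \cite{PRS}. Yeo, Moore and Aspelmeier \cite{YMA} argued, without proof, that the coefficients of the associated cubic replica theory grow factorially.

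We will also control complex zeros of $Z_N$. Bencs, Huang, Lee, Liu and Regts \cite{BHLLR} proved that a fixed disc of radius less than one is free of zeros with probability $1-o(1)$; see also \cite{HLMM}.

\subsection{Taylor Method}

Theorem~\ref{T:old} is proved by the cavity method, in which each differentiation creates new replicas and the constants grow quickly. We work instead with the Taylor series of $\langle f\rangle_\beta$ in $\beta$. The means and second moments of its coefficients are sums over multigraphs, which we estimate for every degree and every $N$. These estimates show that $1/Z_N$, suitably normalized, is close to a polynomial in $\beta$ outside an event of exponentially small probability. The same then holds for $\langle f\rangle_\beta$, and it remains to reorder a finite sum by powers of $1/N$.

Several ingredients are borrowed. The expansion of the SK model in even subgraphs is due to Aizenman, Lebowitz and Ruelle \cite{ALR}. Lemma~\ref{L:zero} is a weighted form of a polymer argument with Euler tours used in \cite{PaRS}. Counting graphs by their excess, after suppressing vertices of degree two, is classical \cite{JKLP}; a related count for spin glasses appears in \cite{Wu}. Taylor truncation in a zero-free region is Barvinok's method \cite{Ba}, applied to this model in \cite{BHLLR}. Passing through observables whose means are polynomials in $1/N$ is in the spirit of \cite{CGTV}.

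\subsection{Some notations}

We fix a product of $\ell\ge1$ overlaps,
\[
f=\prod_{i=1}^{\ell}R_{l_i,l_i'},\qquad 1\le l_i<l_i'\le n\le2\ell .
\]
We call $f$ \emph{even} if every replica occurs in it an even number of times. Otherwise $\langle f\rangle_\beta=0$ by spin flip symmetry. For $0<\beta<1$ we put
\[
\tau=1-\beta^2,\qquad x=N\tau^3 .
\]
The letter $C$ denotes a large constant that depends only on $\ell$ and $\kappa$ and may change from line to line.

For a power series $F(z)$, we write $F_m=[z^m]F$ for its coefficients and $F_{\le q}(z)=\sum_{m\le q}F_mz^m$. The series of main interest is
\[
X(z)=\langle f\rangle_z .
\]
Each $X_m$ is a homogeneous polynomial of degree $m$ in $J$, so $\E X_m=0$ for odd $m$. Finally, $[p]=\{1,\dots,p\}$, $(N)_r=N(N-1)\cdots(N-r+1)$, and
\[
B(m,a)=[s^m](1-s)^{-a}
\]
for integers $m,a\ge0$. This number is nondecreasing in $a$.

\subsection{Contributions}

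The first result constructs the coefficients and bounds them.

\begin{lemma}\label{L:main}
There are real numbers $b_k(m)$, independent of $N$ and equal to zero unless $\ell/2\le k<m+\ell$, such that for all $N\ge1$ and $m\ge0$,
\begin{equation}\label{E:b}
\E X_{2m}=\sum_k\frac{b_k(m)}{N^k},\qquad |b_k(m)|\le C^kk!\,B(m,3k-\ell).
\end{equation}
Moreover, for $k\ge\ell/2$ and $|s|<1$,
\[
c_k(s):=\sum_{m\ge0}b_k(m)s^m=\frac{Q_k(s)}{(1-s)^{3k-\ell}},
\]
where $Q_k$ is a polynomial of degree at most $9k$ with $|Q_k|\le C^kk!$ on $[0,1]$.
\end{lemma}

The main theorem bounds the remainder
\[
\Delta_k=\nu(f)-\sum_{\ell/2\le j<k}\frac{c_j(\beta^2)}{N^j}.
\]

\begin{theorem}\label{T:main}
There is $L=L(\ell,\kappa)$ with the following property. If $N\ge2$, $0<\beta<1$ and $N\tau^3\ge L\log N$, then
\begin{equation}\label{E:main}
|\Delta_k|\le \tau^{\ell}\,\frac{L^kk!}{(N\tau^3)^k}\qquad\text{for every }k\ge1 .
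\end{equation}
In particular, for $k_*=\lfloor N\tau^3/(3L)\rfloor$,
\begin{equation}\label{E:exp}
|\Delta_{k_*}|\le3\tau^\ell\exp\Big(-\frac{N\tau^3}{3L}\Big).
\end{equation}
For each fixed $\beta<1$ there is $L_\beta$ such that $|\Delta_k|\le L_\beta^k\,k!\,N^{-k}$ for all $N,k\ge1$.
\end{theorem}

For $f=R_{1,2}^2$ and Gaussian $g$, the $c_j$ are those of Theorem~\ref{T:old}, by uniqueness of asymptotic expansions. They thus determine $\nu(R_{1,2}^2)$ up to an error exponentially small in $N$. Since $c_2$ has a pole of order four, $\tau^3$ cannot be replaced by a smaller power in \eqref{E:main}. Integrating the Gaussian identity $\partial_{\beta^2}\E\log Z_N=\frac N4(1-\nu(R_{1,2}^2))$ gives the corresponding expansion of the free energy.

The factorial in \eqref{E:main} cannot be removed either.

\begin{theorem}\label{T:div}
Let $g$ be Gaussian and let $f$ be even, for instance $f=R_{1,2}^2$. For all $\beta\in(0,1)$ outside a set of Hausdorff dimension zero,
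\[
0<\limsup_{k\to\infty}\Big(\frac{|c_k(\beta^2)|}{k!}\Big)^{1/k}<\infty .
\]
For these $\beta$, the series $\sum_kc_k(\beta^2)N^{-k}$ diverges for every $N$.
\end{theorem}

The proof of Theorem~\ref{T:main} also gives an exponential bound on the probability of complex zeros. It is effective up to a distance of order $(\log N/N)^{1/3}$ from the unit circle.

\begin{theorem}\label{T:zeros}
There is $L=L(\kappa)$ such that, for $N\ge2$ and $0<\tau<1$,
\[
\PP\big(Z_N(z)=0\text{ for some }z\in\mathbb C\text{ with }|z|^2\le1-\tau\big)\le N^Le^{-N\tau^3/L}.
\]
\end{theorem}

We do not know whether the logarithm in Theorem~\ref{T:main} is needed, or whether the exceptional set in Theorem~\ref{T:div} is empty. We make no claim about Borel summability.

Section 2 contains the graph estimates, and Section 3 deduces Lemma~\ref{L:main}. In Section 4 we approximate $X$ by its Taylor polynomial and prove Theorem~\ref{T:zeros}. Sections 5 and 6 prove Theorems~\ref{T:main} and~\ref{T:div}.

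\section{A Result on Graph Expansions}

Consider a finite graph, with loops and parallel edges allowed, and complex weights $t_b$ on its edges $b$. A loop counts twice in a degree. For a set $F$ of edges, let $\partial F$ be the set of vertices of odd degree in $F$, and put $t^F=\prod_{b\in F}t_b$. For a set $A$ of vertices, put $\sigma_A=\prod_{i\in A}\sigma_i$ and
\[
P_A(t)=\Av\sigma_A\prod_{b=ij}(1+t_b\sigma_i\sigma_j)=\sum_{F:\,\partial F=A}t^F,\qquad P=P_\emptyset,
\]
where $\Av$ is the uniform average over the spins. On the complete graph on $[N]$, with $\tanh$ applied to each entry,
\begin{equation}\label{E:HT}
Z_N(z)=2^NP(\tanh zJ)\prod_{i<j}\cosh zJ_{ij},\qquad
\langle\sigma_A\rangle_z=\frac{P_A}{P}(\tanh zJ).
\end{equation}

\begin{lemma}\label{L:zero}
Suppose the graph has $v$ vertices, none isolated. Give each edge $b$ a number $h_b>0$, and let $d_i$ be the sum of the $h_b$ over the edges at $i$, loops counted twice. If $|t_b|\le h_b/(4\sqrt{d_id_j})$ for every edge $b=ij$, then $|P(t)|\ge2^{-v}$.
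\end{lemma}

\begin{proof}
Let $M_{ij}$ be the sum of $|t_b|$ over the edges joining $i$ and $j$, loops counted twice. Then $\sum_jM_{ij}\sqrt{d_j}\le\sqrt{d_i}/4$, and hence $(M^r)_{ii}\le4^{-r}$.

Write $P^S$ for the polynomial $P$ of the subgraph induced by $S$. We show by induction on $|S|$ that $|P^S|\ge\frac12|P^{S\setminus\{i\}}|$ for $i\in S$. Separating the component of $i$ gives
\[
P^S=P^{S\setminus\{i\}}+\sum_\gamma t^\gamma P^{S\setminus V(\gamma)},
\]
where $\gamma$ runs over the nonempty connected edge sets in $S$ with $\partial\gamma=\emptyset$ whose vertex set $V(\gamma)$ contains $i$. Since $|V(\gamma)|\le|\gamma|$, the induction hypothesis gives $|P^{S\setminus V(\gamma)}|\le2^{|\gamma|-1}|P^{S\setminus\{i\}}|$. Each $\gamma$ has an Euler tour starting at $i$, so
\[
\sum_\gamma2^{|\gamma|-1}|t^\gamma|\le\sum_{r\ge1}2^{r-1}(M^r)_{ii}\le\frac12 .
\]
This completes the induction, and the lemma follows from $P^\emptyset=1$.
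\end{proof}

We now study two types of formal power series in $J$. Let $\zeta_a$ be complex numbers of modulus one, and call the vertices $1,\dots,p$ \emph{roots}.
\begin{itemize}
\item Type I: $\Phi=\prod_a(P_{A_a}/P)(\tanh\zeta_aJ)$, with at most $4\ell$ factors, $p\le\ell$ and $A_a\subset[p]$. We put $p_1=|\bigcup_aA_a|$.
\item Type II: $\Phi=\prod_{a=1}^2(1/P)(\tanh\zeta_aJ)$, with $p=p_1=0$.
\end{itemize}
Let $\Phi_r$ be the homogeneous part of degree $r$. A loopless multigraph $\Gamma$ is a family of multiplicities $(h_{ij})_{i<j}$, and we define its weight by
\[
w(\Gamma)=\prod_{i<j}\mu_{h_{ij}}\cdot\Big[\prod_{i<j}J_{ij}^{2h_{ij}}\Big]\Phi .
\]
The weight can be computed after setting $J_{ij}=0$ wherever $h_{ij}=0$. It therefore depends neither on $N$ nor on the labels of the vertices that are not roots. From now on, isolated vertices other than roots are discarded.

The weight vanishes in each of the following cases.
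\begin{itemize}
\item[(i)] A vertex that is not a root has exactly one neighbour. Indeed, the corresponding edge lies in no $F$ with $\partial F\subset[p]$.
\item[(ii)] A root in some $A_a$ is isolated. Then $P_{A_a}=0$.
\item[(iii)] $\Phi$ is of type I and some component has no root. The factor of this component cancels in each $P_{A_a}/P$.
\end{itemize}

If $\Gamma$ has $m$ edges, counted with multiplicity, and $m-k$ vertices besides the roots, we call $k$ its \emph{excess}. When $w(\Gamma)\neq0$, summing the degrees and using (i) and (ii) gives $2m\ge2(m-k)+p_1$, that is,
\begin{equation}\label{E:low}
2k\ge p_1 .
\end{equation}
For $0\le k\le m$, let
\[
\omega_k(m)=\frac1{(m-k)!}\sum_\Gamma w(\Gamma),
\]
summed over the $\Gamma$ with $m$ edges and vertex set $[p+m-k]$. Put $\omega_k(m)=0$ for other $k$. Since $g$ is symmetric, for $N\ge p$ we have
\begin{equation}\label{E:mean}
\E\Phi_{2m}=\sum_{k=0}^m\frac{(N-p)_{m-k}}{N^m}\,\omega_k(m).
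\end{equation}

By (i), we need only consider $\Gamma$ in which every vertex that is not a root either has degree at least three, or has degree two and two distinct neighbours. Call \emph{nodes} the roots and the vertices of degree at least three. The edges of $\Gamma$ split into $\chi$ cycle components without nodes and $u$ \emph{chains}. A chain is a path, possibly closed, that starts and ends at nodes and has no node in its interior. Parallel edges are distinct chains of length one. Cycles and closed chains have length at least three.

If $v$ nodes are not roots, then $k=u-v$. When $w(\Gamma)\ne0$, the degrees $d_i$ of the nodes satisfy $2u=\sum_id_i\ge3v+p_1$. Hence
\begin{equation}\label{E:up}
k\le u\le3k-p_1 .
\end{equation}

\begin{proposition}\label{P:weight}
For such a multigraph,
\begin{equation}\label{E:weight}
|w(\Gamma)|\prod_{i<j}h_{ij}!\le C^{u+\chi}\prod_{i\text{ node}}d_i!\,.
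\end{equation}
If all $\zeta_a=1$, the weight is unchanged when a chain of length at least two is lengthened.
\end{proposition}

\begin{proof}
We may assume that (ii) does not hold, and discard the isolated roots. Form a reduced graph as follows. Replace each bundle of $h$ parallel chains of length one by one \emph{short} edge $b$, with $h_b=h$. Replace each longer chain by one \emph{long} edge, and each cycle by a long loop at a new vertex. For a long edge put $h_b=1$, and let $r_b$ be the length of the chain or cycle. The numbers $d_i$ of Lemma~\ref{L:zero} are then the degrees of the nodes in $\Gamma$, and equal $2$ at the new vertices.

A set $F$ with $\partial F\subset[p]$ contains all or none of the edges of each chain or cycle. So the $a$-th factor of $\Phi$ equals the same expression on the reduced graph, where a long edge $b$ has weight $T_{a,b}=\prod_{ij\in b}\tanh\zeta_aJ_{ij}$. The coefficient of $\prod_{ij\in b}J_{ij}^2$ in $\prod_aT_{a,b}^{\alpha_a}$ is $\prod_a\zeta_a^{r_b\alpha_a}$ if $\sum_a\alpha_a=2$, and is zero otherwise.

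Introduce one variable $y_b$ for each edge of the reduced graph. Let $\bar\Phi(y)$ be obtained by using, in the $a$-th factor, the weight $\tanh\zeta_ay_b$ on short edges and $\zeta_a^{r_b}y_b$ on long edges. Since $\mu_1=1$, we have shown that
\[
w(\Gamma)=\prod_b\mu_{h_b}\cdot\Big[\prod_by_b^{2h_b}\Big]\bar\Phi .
\]
When all $\zeta_a=1$, the lengths $r_b$ do not appear here. This proves the second assertion.

Consider the polydisc $|y_b|\le h_b/(8\sqrt{d_id_j})$, where $b=ij$. Its radii are at most $1/8$, so $|\tanh\zeta_ay_b|\le2|y_b|$ and Lemma~\ref{L:zero} applies. The reduced graph has at most $u+\chi$ edges and $2(u+\chi)$ vertices. Thus $|P|\ge4^{-u-\chi}$ and $|P_A|\le2^{u+\chi}$, so that $|\bar\Phi|\le C^{u+\chi}$ on the polydisc. As $\sum_bh_b=u+\chi$, Cauchy's inequality and \eqref{E:sub} give
\[
|w(\Gamma)|\le C^{u+\chi}\prod_{b=ij}(\kappa h_b)^{h_b}\Big(\frac{64\,d_id_j}{h_b^2}\Big)^{h_b}
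\le C^{u+\chi}\prod_bh_b^{-h_b}\prod_{i\text{ node}}d_i^{d_i}.
\]
We conclude by $h^h\ge h!$, $d^d\le3^dd!$ and $\sum_{i\text{ node}}d_i=2u$.
\end{proof}

The factorials $d_i!$ in \eqref{E:weight} are exactly cancelled when the graphs are counted.

\begin{proposition}\label{P:count}
\begin{itemize}
\item[(a)] For type I and $2k\ge p_1$,
\[
|\omega_k(m)|\le C^{k+1}k!\,B(m,3k-p_1).
\]
If all $\zeta_a=1$, then $\sum_m\omega_k(m)s^m$ is a rational function with denominator $(1-s)^{3k-p_1}$, and it is $O(|s|^{6k})$ at infinity.
\item[(b)] For type II, $|\omega_k(m)|\le C^{k+1}k!\,B(m,3k+C)$ for an integer $C$.
\end{itemize}
\end{proposition}

\begin{proof}
First consider graphs with $\chi=0$. By (iii), these are the only ones that matter for type I. List the $u$ chains in some order, writing each as a sequence of vertices in one of its two directions. A given $\Gamma$ has exactly $2^uu!/\prod h_{ij}!$ such lists. With $v=u-k$, a list is specified by three pieces of data.
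\begin{itemize}
\item The set of the $v$ nodes that are not roots, and the labels of the interior vertices in order of appearance. There are $(m-k)!/v!$ choices, and they do not affect the weight.
\item The word formed by the $2u$ endpoints. After renaming the nodes in increasing order, this is a word in the alphabet $[p+v]$ in which each letter larger than $p$ occurs at least three times.
\item The lengths $r_1,\dots,r_u\ge1$, with sum $m$, and at least $3$ for closed chains.
\end{itemize}
The contribution of these graphs to $\omega_k(m)$ is therefore
\begin{equation}\label{E:formula}
\sum_{u=k}^{3k-p_1}\frac1{2^u\,u!\,v!}\sum_{\text{words}}\ \sum_{r_1+\dots+r_u=m}w(\Gamma)\prod_{i<j}h_{ij}!\,,
\end{equation}
where the range of $u$ comes from \eqref{E:up}.

There are at most $2^{2u+p+v}$ degree sequences $(d_i)$, and each corresponds to $(2u)!/\prod d_i!$ words. There are at most $B(m,u)\le B(m,3k-p_1)$ choices of lengths. Finally,
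\[
\frac{(2u)!}{u!\,v!}\le4^u\frac{u!}{v!}\le8^uk!\,.
\]
Inserting \eqref{E:weight} in \eqref{E:formula} proves the bound in (a).

Now let all $\zeta_a=1$. Fix a word, and fix which chains have length one. By Proposition~\ref{P:weight}, the summand in \eqref{E:formula} is then constant. The generating function of the lengths is a product of $u$ factors, each equal to $s$, $s^2/(1-s)$ or $s^3/(1-s)$. This proves the rest of (a).

For (b), suppose that the cycles occupy $r$ given vertices. Orienting them gives a permutation of these vertices. Hence the sum of $C^\chi$ over all their arrangements is at most
\[
r!\,[s^r]\sum_{\chi\ge0}\frac{(-C\log(1-s))^\chi}{\chi!}=r!\,B(r,C).
\]
The rest of the graph has $m-r$ edges and excess $k$, and the right side of \eqref{E:weight} is summed over it as above. The $r$ vertices can be chosen in $\binom{m-k}{r}$ ways, so
\[
|\omega_k(m)|\le C^{k+1}k!\sum_{r=0}^mB(r,C)B(m-r,3k)=C^{k+1}k!\,B(m,3k+C).\qedhere
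\]
\end{proof}

We record an elementary estimate. We have $B(m,a)\le(m+a)^a/a!$ and $k!\,(2k)!\le(3k)!$. So, for $0\le k\le m+\ell$ and an integer $a\ge0$ bounded in terms of $\ell$ and $\kappa$,
\begin{equation}\label{E:B}
k!\,B(m,3k+a)\le C^{k+1}\frac{(m+1)^{3k+a}}{(2k)!}.
\end{equation}

Expanding each overlap in $f$ gives
\begin{equation}\label{E:X}
X(z)=\frac1{N^\ell}\sum_{\mathbf i\in[N]^\ell}\ \prod_{a=1}^n\frac{P_{A_a(\mathbf i)}}{P}(\tanh zJ).
\end{equation}
Here $A_a(\mathbf i)$ is the set of sites $j$ such that $\sigma_j^a$ occurs an odd number of times in $\prod_{r\le\ell}\sigma_{i_r}^{l_r}\sigma_{i_r}^{l_r'}$. We also put $V(z)=1/P(\tanh zJ)$.

\begin{proposition}\label{P:L2}
For all $N\ge1$ and $m\ge0$,
\[
\E X_m^2+\E V_m^2\le C(m+1)^C\exp\big(Cm^{3/2}N^{-1/2}\big).
\]
\end{proposition}

\begin{proof}
Let $Y(z)$ be $V(z)$ or one of the products in \eqref{E:X}. By convexity it suffices to bound $\E Y_m^2$. For $|\zeta|=1$, the series $\Phi=Y(\zeta)Y(\bar\zeta)$ is of type I or II after relabelling the sites, and
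\[
\Phi_{2m}=\sum_{i+j=2m}\zeta^{i-j}Y_iY_j .
\]
The average of this over $\zeta$ is $Y_m^2$. By \eqref{E:mean}, Proposition~\ref{P:count} and \eqref{E:B},
\[
|\E\Phi_{2m}|\le\sum_{k=0}^m\frac{|\omega_k(m)|}{N^k}
\le C(m+1)^C\sum_{k\ge0}\frac1{(2k)!}\Big(\frac{C(m+1)^3}{N}\Big)^k .
\]
The last series is a hyperbolic cosine, and the result follows.
\end{proof}

\section{The proof of Lemma~\ref{L:main}}

\begin{proof}
\textit{(Step 1): coincidences of sites.}
Group the terms of \eqref{E:X} by the partition $\pi$ of $[\ell]$ that records which entries of $\mathbf i$ are equal. If $\pi$ has $p$ blocks, it accounts for $(N)_p$ terms. After relabelling, each is the same series of type I with all $\zeta_a=1$. Write $\omega_k^\pi(m)$ for the associated numbers. By \eqref{E:mean},
\[
\E X_{2m}=\sum_\pi\sum_k\frac{(N)_{p+m-k}}{N^{m+\ell}}\,\omega_k^\pi(m).
\]
This holds for every $N\ge1$, since partitions with $p>N$ contribute zero.

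A block of size one gives a root that belongs to some $A_a$. There are at least $2p-\ell$ such blocks, so $p_1\ge2p-\ell$. Put $j=k+\ell-p\ge k$. For nonzero terms, \eqref{E:low} gives
\[
2j\ge p_1+2\ell-2p\ge\ell,\qquad\text{and also}\qquad 3k-p_1\le3j-2\ell+p\le3j-\ell .
\]
Define $\Omega_j(m)=\sum_\pi\omega^\pi_{j-\ell+p}(m)$. It vanishes unless $\ell/2\le j<m+\ell$, and
\begin{equation}\label{E:Omega}
\E X_{2m}=\sum_j\frac{\Omega_j(m)}{N^j}\,\frac{(N)_{m+\ell-j}}{N^{m+\ell-j}},\qquad
|\Omega_j(m)|\le C^jj!\,B(m,3j-\ell).
\end{equation}
By Proposition~\ref{P:count}(a), the series $\sum_m\Omega_j(m)s^m$ is rational with denominator $(1-s)^{3j-\ell}$, and it is $O(|s|^{6j})$ at infinity.

\medskip
\textit{(Step 2): the falling factorial.}
For $r\ge1$ we have
\[
\frac{(N)_r}{N^r}=\sum_{i\ge0}\frac{(-1)^iS_i(r)}{N^i},
\]
where $S_i(r)$ is the $i$-th elementary symmetric function of $0,1,\dots,r-1$. By Newton's identities, $S_i$ is a polynomial in $r$ of degree at most $2i$. It vanishes for $1\le r\le i$, and $0\le S_i(r)\le r^{2i}/i!$. The identity in \eqref{E:b} thus holds with
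\begin{equation}\label{E:bdef}
b_k(m)=\sum_{i+j=k}(-1)^iS_i(m+\ell-j)\,\Omega_j(m),
\end{equation}
and this vanishes unless $\ell/2\le k<m+\ell$.

Consider a nonzero term of \eqref{E:bdef} and put $a=3j-\ell\ge1$. Since $2j\ge\ell$, we have $1\le m+\ell-j\le m+a$. Iterating the identity $(m+a)B(m,a)=aB(m,a+1)$ gives
\[
(m+a)^{2i}B(m,a)\le a(a+1)\cdots(a+2i-1)B(m,a+2i)\le8^k(2i)!\,B(m,3k-\ell).
\]
Together with $j!\,(2i)!/i!\le4^kk!$ and \eqref{E:Omega}, this proves the bound in \eqref{E:b}.

\medskip
\textit{(Step 3): rationality.}
Multiplication of the coefficients by $m$ corresponds to the operator $s\,\frac{d}{ds}$. This operator raises the order of the pole at $1$ by at most one and does not increase the growth at infinity. By \eqref{E:bdef}, $c_k$ therefore has denominator $(1-s)^{3k-\ell}$ and is $O(|s|^{6k})$ at infinity. Hence $\deg Q_k\le9k$. Summing the bound in \eqref{E:b} against $s^m$ gives $|Q_k|\le C^kk!$ on $[0,1]$.
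\end{proof}

\section{The case of complex temperature}

\begin{proposition}\label{P:approx}
There is $\epsilon_0=\epsilon_0(\ell,\kappa)\in(0,1)$ such that the following holds for $0<\epsilon\le\epsilon_0$, $N\ge2$, $0<\beta<1$ and $q=\lfloor\epsilon N\tau^2\rfloor$:
\begin{itemize}
\item[(a)] $\PP\big(Z_N(z)=0\text{ for some }|z|\le\beta\big)\le N^Ce^{-\epsilon x/C}$;
\item[(b)] $\E\big|\langle f\rangle_\beta-X_{\le q}(\beta)\big|\le N^Ce^{-\epsilon x/C}$.
\end{itemize}
\end{proposition}

Theorem~\ref{T:zeros} is item (a) with $f=R_{1,2}^2$ and $\epsilon=\epsilon_0$.

\begin{proof}
We use the submultiplicative norms $\|F\|_\rho=\sum_m|F_m|\rho^m$, and put
\[
\rho_0=1-\frac\tau2\ge\beta,\qquad\rho_1=1-\frac\tau4,\qquad\rho_2=1-\frac\tau8,\qquad
\lambda=\frac{\epsilon x}{8(n+1)} .
\]
We have $q+1\le N$ and $q^{3/2}N^{-1/2}\le\epsilon^{3/2}x$. For small $\epsilon_0$, Proposition~\ref{P:L2} therefore gives
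\begin{equation}\label{E:poly}
\E\|X_{\le q}\|_1^2+\E\|V_{\le q}\|_1^2\le N^Ce^{C\epsilon^{3/2}x}\le N^Ce^{\lambda/2}.
\end{equation}
If $\lambda<1$, item (a) is trivial and item (b) follows from \eqref{E:poly} and $|f|\le1$. So we assume $\lambda\ge1$, which implies $N\tau\ge x\ge1/\epsilon_0$.

\medskip
\textit{(Step 1): a good event.}
Let $\mathcal A$ be the event that all $|J_{ij}|\le1$. By \eqref{E:sub}, $\E\exp(g^2/(6\kappa))\le2$. Hence, for small $\epsilon_0$,
\[
\PP(\mathcal A^c)\le N^2e^{-N/(6\kappa)}\le N^2e^{-\lambda}.
\]
On $\mathcal A$, the functions $W_A(z)=P_A(\tanh zJ)$ are analytic for $|z|<\pi/2$. By \eqref{E:HT}, $W=W_\emptyset$ has the same zeros there as $Z_N$.

Given $\mathcal A$, the $J_{ij}$ remain independent and symmetric, and their even moments do not increase. For $|z|=\rho_2$ and small $\epsilon_0$, it follows that
\[
\theta:=\E\big[|\tanh zJ_{12}|^2\,\big|\,\mathcal A\big]\le\frac{\rho_2^2}N+\frac C{N^2}\le\frac{1-\tau/16}N .
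\]
Products of $\tanh zJ_{ij}$ over distinct edge sets are conditionally orthogonal. Thus
\begin{align*}
\E\big[|W_A(z)|^2\,\big|\,\mathcal A\big]&=\Av\sigma_A\prod_{i<j}(1+\theta\sigma_i\sigma_j)
\le\Av\exp\Big(\frac\theta2\Big(\sum_i\sigma_i\Big)^2\Big)\\
&\le(1-N\theta)^{-1/2}\le4\tau^{-1/2}.
\end{align*}
The second inequality follows by Gaussian linearization and $\cosh y\le e^{y^2/2}$. By Cauchy's formula, the $m$-th coefficient of $W_A$ has conditional mean modulus at most $2\tau^{-1/4}\rho_2^{-m}$. Summing over $m$,
\begin{equation}\label{E:W}
\E\big[\|W_A\|_{\rho_1}\,\big|\,\mathcal A\big]\le16\,\tau^{-5/4}\le N^C .
\end{equation}

Let $\mathcal G\subset\mathcal A$ be the event on which $\|X_{\le q}\|_1$, $\|V_{\le q}\|_1$ and all the $\|W_A\|_{\rho_1}$ with $|A|\le\ell$ are at most $e^\lambda$. By \eqref{E:poly}, \eqref{E:W}, Markov's inequality and a union bound,
\begin{equation}\label{E:G}
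\PP(\mathcal G^c)\le N^Ce^{-\lambda}.
\end{equation}

\medskip
\textit{(Step 2): the approximation on $\mathcal G$.}
By \eqref{E:X}, $X=U/W^n$, where $U=N^{-\ell}\sum_{\mathbf i}\prod_aW_{A_a(\mathbf i)}$. On $\mathcal G$ we have $\|U\|_{\rho_1}\le e^{n\lambda}$. The two series
\[
1-WV_{\le q}\qquad\text{and}\qquad U-W^nX_{\le q}
\]
have no terms of degree at most $q$. Their norms at $\rho_0$ are therefore at most their norms at $\rho_1$ multiplied by
\[
(\rho_0/\rho_1)^{q+1}\le e^{-\tau(q+1)/4}\le e^{-\epsilon x/4}=e^{-(2n+2)\lambda}.
\]
This gives
\[
\|1-WV_{\le q}\|_{\rho_0}\le2e^{-2n\lambda}\le\frac12,\qquad
\|U-W^nX_{\le q}\|_{\rho_0}\le2e^{-(n+1)\lambda}.
\]
The first inequality shows that $|W(z)|\ge e^{-\lambda}/2$ for $|z|\le\rho_0$. With \eqref{E:G}, this proves (a). Dividing the second by $W(\beta)^n$ gives, on $\mathcal G$,
\[
\big|\langle f\rangle_\beta-X_{\le q}(\beta)\big|\le2^{n+1}e^{-\lambda}.
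\]

\medskip
\textit{(Step 3): the complement of $\mathcal G$.}
Since $|\langle f\rangle_\beta|\le1$, the Cauchy--Schwarz inequality, \eqref{E:poly} and \eqref{E:G} give
\[
\E\Big[\mathbf 1_{\mathcal G^c}\big|\langle f\rangle_\beta-X_{\le q}(\beta)\big|\Big]\le N^Ce^{-\lambda/4}.
\]
This proves (b).
\end{proof}

\section{The proof of Theorem~\ref{T:main}}

\begin{proof}
Let $C_0\ge1$ be the constant of Lemma~\ref{L:main}, and put
\[
s=\beta^2,\qquad\eta=\frac1{32C_0},\qquad K=\lceil\eta x\rceil .
\]
We will fix $\epsilon\le\epsilon_0$ depending only on $\ell$ and $\kappa$, and then take $L$ large. As $x\ge L\log2$, we may assume $\epsilon x\ge1$ and $\eta x\ge1$. In particular $K\le x/(16C_0)$. Let $q=\lfloor\epsilon N\tau^2\rfloor$.

\medskip
\textit{(Step 1): the order $K$.}
By Lemma~\ref{L:main},
\[
\Big|\E X_{\le q}(\beta)-\sum_{\ell/2\le k<K}\frac{c_k(s)}{N^k}\Big|\le D_1+D_2,
\]
where
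\[
D_1=\sum_{k<K}\ \sum_{2m>q}\frac{|b_k(m)|s^m}{N^k},\qquad
D_2=\sum_{k\ge K}\ \sum_{2m\le q}\frac{|b_k(m)|}{N^k}.
\]
Let $\rho=1-\tau/2$, so that $s\le\rho^2$. For $2m>q$ we have $s^m\le\rho^me^{-\tau m/2}\le\rho^me^{-\epsilon x/4}$. Hence, by \eqref{E:b},
\[
D_1\le e^{-\epsilon x/4}\sum_{1\le k<K}\frac{C_0^kk!}{N^k}\Big(\frac2\tau\Big)^{3k}
\le e^{-\epsilon x/4}\sum_{1\le k<K}\Big(\frac{8C_0k}{x}\Big)^k\le e^{-\epsilon x/4}.
\]
In $D_2$, only terms with $k<m+\ell$ are nonzero, so \eqref{E:B} applies. We also have $m+1\le2\epsilon N\tau^2$. Therefore, with $y=C\epsilon^{3/2}x$,
\[
D_2\le N\sum_{k\ge K}\frac{y^{2k}}{(2k)!}\le Ne^{-2K}\sum_{k\ge0}\frac{(ey)^{2k}}{(2k)!}\le Ne^{-2\eta x+ey}.
\]
We fix $\epsilon$ so small that $ey\le\eta x$. Proposition~\ref{P:approx}(b) now gives $|\Delta_K|\le N^Ce^{-x/C}$. We have $\tau^{-1}\le N$ and $x\ge L\log N$. For large $L$ there is thus $C_1=C_1(\ell,\kappa)$ such that
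\begin{equation}\label{E:K}
|\Delta_K|\le\tau^\ell e^{-x/C_1}\le\tau^\ell\,\frac{C_1^kk!}{x^k}\qquad\text{for every }k\ge1 .
\end{equation}

\medskip
\textit{(Step 2): the other orders.}
Put $T_j=C_0^jj!\,x^{-j}$, so that $|c_j(s)|N^{-j}\le\tau^\ell T_j$. For $j<K$ we have $T_{j+1}\le T_j/2$. Hence, if $k\le K$,
\[
|\Delta_k-\Delta_K|\le2\tau^\ell T_k .
\]
If $k>K$, we use $j!\,(k-j)!\le k!$ and $x\le k/\eta$ to obtain
\[
|\Delta_k-\Delta_K|\le\tau^\ell T_k\sum_{j<k}\frac{x^{k-j}}{(k-j)!}\le\tau^\ell e^{k/\eta}\,T_k .
\]
With \eqref{E:K}, these two bounds prove \eqref{E:main} once $L$ is large enough.

\medskip
\textit{(Step 3): the remaining assertions.}
We may take $L\ge100$. Then $N\ge L\log2>e^3$, so $x\ge3L$ and $k_*\ge1$. Since $L^kk!\,x^{-k}\le(Lk/x)^k$, we get $|\Delta_{k_*}|\le\tau^\ell3^{-k_*}$, which implies \eqref{E:exp}.

For fixed $\beta$, the bound \eqref{E:main} holds for all $N$ larger than some $N_0$. For $N\le N_0$, Lemma~\ref{L:main} and $|\nu(f)|\le1$ give
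\[
|\Delta_k|\le(2C_0\tau^{-3})^kk!\le(2C_0\tau^{-3}N_0)^k\,k!\,N^{-k}.\qedhere
\]
\end{proof}

\section{The proof of Theorem~\ref{T:div}}

The identity \eqref{E:b} is exact for every $N$. We can therefore bound the coefficients from below by using a system of two spins.

\begin{proof}
The upper bound is contained in Lemma~\ref{L:main}.

\medskip
\textit{(Step 1): the case $N=2$.}
Put $\xi_a=\sigma_1^a\sigma_2^a$. Then $R_{a,b}=\sigma_1^a\sigma_1^b\,\mathbf 1_{\{\xi_a=\xi_b\}}$. As $f$ is even,
\[
f=\prod_{i\le\ell}\mathbf 1_{\{\xi_{l_i}=\xi_{l_i'}\}} .
\]
Under the Gibbs measure, the $\xi_a$ are independent signs with mean $\tanh(\beta g_{12}/\sqrt2)$. Hence $X(z)=\Pi(\tanh(zg_{12}/\sqrt2))$ for an even polynomial $\Pi$. This polynomial is not constant, because $\Pi(0)<1=\Pi(1)$.

It follows that $\Pi(\tanh y)$ has a pole at $y=i\pi/2$. As $\pi/2<2$, its coefficient of $y^{2m}$ has modulus at least $4^{-m}$ for infinitely many $m$. Since $\mu_m=(2m-1)!!\ge m!$, for these $m$ we obtain
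\[
\Big|\sum_{1\le k<m+\ell}2^{-k}b_k(m)\Big|=|\E X_{2m}|\ge8^{-m}m!\,.
\]
So there is $k<m+\ell$ with $|b_k(m)|\ge8^{-m}m!$.

\medskip
\textit{(Step 2): a lower bound for $Q_k$.}
For $k<m+\ell$, the bound in \eqref{E:b} gives $|b_k(m)|\le C^mk!$. For large $m$, the index found in Step 1 must therefore satisfy $k\ge m/2$. Also $m!\ge k!/k^\ell$. By Cauchy's inequality,
\[
\max_{|s|=1/2}|c_k(s)|\ge2^{-m}|b_k(m)|\ge C^{-k}k!\,.
\]
Since $|1-s|\ge1/2$ on this circle, there is an infinite set $\mathcal K$ of integers such that, for each $k\in\mathcal K$,
\[
|Q_k(s_k)|\ge C^{-k}k!\qquad\text{for some }s_k\in\mathbb C\text{ with }|s_k|=1/2 .
\]
For $s\in(0,1)$ and any $\alpha\in\mathbb C$ we have $|s-\alpha|\ge\frac25\min(1,|s-\alpha|)\,|s_k-\alpha|$, as one checks separately for $|\alpha|\le2$ and $|\alpha|>2$. Apply this to the zeros of $Q_k$, of which there are at most $9k$ counted with multiplicity. We get
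\begin{equation}\label{E:pot}
\frac1k\log\frac{|Q_k(s)|}{k!}\ge-C-\frac1k\sum_{\alpha:\,Q_k(\alpha)=0}\log^+\frac1{|s-\alpha|}\qquad(k\in\mathcal K).
\end{equation}

\medskip
\textit{(Step 3): the exceptional set.}
Let $\mathcal E$ be the Borel set of those $s\in(0,1)$ for which $(|c_k(s)|/k!)^{1/k}\to0$. Suppose that it has positive Hausdorff dimension. By Frostman's lemma \cite[Theorem 8.8]{Ma}, it carries a probability measure $\vartheta$ such that, for some $\delta>0$ and $M<\infty$, every interval $I$ satisfies $\vartheta(I)\le M|I|^\delta$. Consequently,
\[
\sup_{\alpha\in\mathbb C}\int\log^+\frac1{|s-\alpha|}\,d\vartheta(s)<\infty .
\]
By \eqref{E:pot}, the integrals of $k^{-1}\log(|Q_k|/k!)$ with respect to $\vartheta$ are then bounded below along $\mathcal K$. These functions are uniformly bounded above, by Lemma~\ref{L:main}, and they tend to $-\infty$ at every point of $\mathcal E$. This contradicts Fatou's lemma.

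Hence $\mathcal E$ has dimension zero, and so does $\{\beta\in(0,1):\beta^2\in\mathcal E\}$. For every other $\beta\in(0,1)$ and every $N$, the terms $c_k(\beta^2)N^{-k}$ are unbounded, so the series diverges.
\end{proof}

\end{document}
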